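# A Necessary and Sufficient Control Condition for the Hybrid Extragradient-like Method with Monotone Parameters in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be a monotone $k$-Lipschitz mapping, and let $S$ be a uniformly continuous mapping that is asymptotically nonexpansive in the intermediate sense with sequences $\{\gamma_n\}$, $\{c_n\}$. The hybrid method of Naraghirad, Wong and Yao approximates a point of $F(S)\cap VI(C,A)$, assumed nonempty and bounded, using parameters $\mu,\lambda_n,\alpha_n,\beta_n,\delta_n$. We run it from the index $n=1$ with $0<\lambda_n\le 1/(k\mu)$. When all six sequences are monotone, we prove that it converges strongly to the nearest solution of every such problem if and only if
$$\sum_n\Big(\beta_n^2\lambda_n^4(1-k\mu\lambda_n)^2-M\big[\alpha_n+\beta_n(1-\delta_n+\gamma_n+c_n)\big]\Big)_+=\infty\quad\text{for every }M>0.$$
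If the condition fails, the method fails for an affine $A$ and a nonexpansive $S$ in a separable Hilbert space. For the unrelaxed method with slowly decreasing steps, the fourth power is already forced by linear mappings of $\mathbb R^3$.

**Keywords:** Hybrid extragradient-like method; Control condition; Vanishing step size; Asymptotically nonexpansive mapping in the intermediate sense; Variational inequality; Counterexample.

**AMS subject classifications.** 47J25, 47H05, 47H09, 65K15.

## 1. Introduction

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $H$, $P_C$ is the metric projection onto $C$, and $a_+=\max\{a,0\}$. We consider a mapping $A:C\to H$ that is *monotone* and *$k$-Lipschitz*:
$$\langle Ax-Ay,x-y\rangle\ge0,\qquad \|Ax-Ay\|\le k\|x-y\|\qquad(x,y\in C).$$
We write $VI(C,A)=\{u\in C:\langle Au,v-u\rangle\ge0\text{ for all }v\in C\}$. Given nonnegative null sequences $\{\gamma_n\}$ and $\{c_n\}$, a mapping $S:C\to C$ is *asymptotically nonexpansive in the intermediate sense* with these sequences if
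$$\|S^nx-S^ny\|^2\le(1+\gamma_n)\|x-y\|^2+c_n\qquad(x,y\in C,\ n\ge1).\tag{1}$$
Its fixed point set is $F(S)$. Fix $k$, $\{\gamma_n\}$ and $\{c_n\}$. We call $(H,C,A,S,x_1)$ an *admissible problem* if $A$ and $S$ are as above, $S$ is uniformly continuous, $x_1\in C$, and $\Omega=F(S)\cap VI(C,A)$ is nonempty and bounded.

Naraghirad, Wong and Yao [10] studied the iteration
$$\begin{cases}
p_n=P_C\big(x_n-\lambda_n\mu Ax_n-\lambda_n(1-\mu)Ay_n\big),\qquad y_n=(1-\delta_n)x_n+\delta_np_n,\\
t_n=P_C(x_n-\lambda_nAy_n),\\
z_n=(1-\alpha_n-\beta_n)x_n+\alpha_ny_n+\beta_nS^nt_n,\\
C_n=\{z\in C:\|z_n-z\|^2\le\|x_n-z\|^2+\tau_n\},\\
Q_n=\{z\in C:\langle x_n-z,x_1-x_n\rangle\ge0\},\\
x_{n+1}=P_{C_n\cap Q_n}x_1,\qquad n\ge1.
\end{cases}\tag{2}$$
With $\Delta_n=\sup_{u\in\Omega}\|x_n-u\|$ and an upper bound $b$ for the steps $\lambda_n$, their tolerance is
$$\begin{aligned}\tau_n={}&\alpha_n\big[2b(1-\mu)\Delta_n\|Ay_n\|+b^2\mu\|Ax_n\|^2+b^2(1-\mu)\|Ay_n\|^2\big]\\
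&+4b^2\beta_n(1-\delta_n)(1+\gamma_n)\big[\mu^2\|Ax_n\|^2+(1-\mu)^2\|Ay_n\|^2\big]+\beta_n(\gamma_n\Delta_n^2+c_n).\end{aligned}$$
We start at $n=1$, as (1) does. This amounts to taking $\alpha_0=\beta_0=0$ in [10]. Strong convergence to $P_\Omega x_1$ is proved there under the conditions
$$\inf\lambda_n>0,\quad b<\frac{3}{8k\mu},\quad\liminf\beta_n>0,\quad\alpha_n\to0,\quad\delta_n\to1,\quad\sum\gamma_n<\infty.\tag{3}$$

The scheme combines Korpelevich's extragradient step [7] with the hybrid projection of Haugazeau (see [1]) and of Nakajo and Takahashi [9]. For nonexpansive $S$, such combinations are due to Nadezhkina and Takahashi [8], whose steps lie in a compact subset of $(0,1/k)$, and to Ceng, Hadjisavvas and Wong [2]. The powers $S^n$ appear in the hybrid methods of Kim and Xu [5] and of Sahu, Xu and Yao [13], and in the extragradient-like method of Ceng, Sahu and Yao [3]. These papers give sufficient conditions. On the negative side, Pang [12] bounds from below the convergence rate of Haugazeau's algorithm. An exact series condition for a different method, Douglas–Rachford splitting, is given by Santamaria [14]. We know of no published necessary and sufficient condition for (2).

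We determine how far (3) can be weakened. Our standing assumptions are
$$0<\mu\le1,\quad0<\lambda_n\le b\le\frac1{k\mu},\quad\alpha_n,\beta_n\ge0,\quad\alpha_n+\beta_n\le1,\quad\tfrac34<\delta_n\le1.\tag{4}$$
Put
$$m_n=k\mu\lambda_n,\qquad h_n=\beta_n\lambda_n^2(1-m_n),\qquad\eta_n=\alpha_n+\beta_n(1-\delta_n+\gamma_n+c_n).$$
For monotone parameter sequences, Corollary 4 shows that the exact replacement for (3) is
$$\sum_{n\ge1}(h_n^2-M\eta_n)_+=\infty\qquad\text{for every }M>0.\tag{5}$$
For example, if $\beta_n=1$ and $\eta_n=0$, the steps may decay like $n^{-1/4}$, but like no faster power of $n$.

Sufficiency (Theorem 1) refines the usual hybrid argument. The main result is the converse, Theorem 2. There we construct a single nonexpansive mapping whose powers tilt the cuts $C_n$ into directions that the iterates have not yet used. Producing a new orthogonal direction at each step is a familiar device in complexity lower bounds [11]. Here the difficulty is that $S^n$ also moves the directions produced earlier, and these must be kept from interfering.

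## 2. A strong convergence theorem

We use two standard facts about variational inequalities (see [6]). A strongly monotone Lipschitz variational inequality on $C$ has exactly one solution. By Minty's lemma, a point $u\in C$ lies in $VI(C,A)$ if and only if $\langle Av,v-u\rangle\ge0$ for all $v\in C$.

**Theorem 1.** *Assume (4). For every admissible problem the iteration (2) is well defined. If*
$$\sum_{n\ge1}\big(\min\{h_n,h_{n+1}\}^2-M(\eta_n+\eta_{n+1})\big)_+=\infty\qquad\text{for every }M>0,\tag{6}$$
*then $\{x_n\}$, $\{y_n\}$ and $\{z_n\}$ converge strongly to $q=P_\Omega x_1$.*

*Proof.* There are five steps. In the first two we fix $x_n\in C$ and $u\in\Omega$, and drop the subscript $n$.

**Step 1.** *The points $p,y,t$ are well defined, and*
$$\|p-u\|\le(1+bk)\|x-u\|,\qquad\|t-p\|\le\|x-p\|.\tag{7}$$

The first line of (2) says that $p\in VI(C,\Phi)$, where
$$\Phi(v)=v-x+\lambda\mu Ax+\lambda(1-\mu)A\big((1-\delta)x+\delta v\big).$$
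This mapping is Lipschitz and strongly monotone with constant $1$, so $p$ exists and is unique. Moreover,
$$\|p-u\|^2\le\langle\Phi(p)-\Phi(u),p-u\rangle\le\langle\lambda Au-\Phi(u),p-u\rangle\le(1+bk)\|x-u\|\|p-u\|.$$
Finally, $\|t-p\|\le\lambda\mu\|Ax-Ay\|\le m\delta\|x-p\|$.

**Step 2.** *We have*
$$\|z-u\|^2\le\|x-u\|^2+\tau-\tfrac34\beta(1-m)\|x-p\|^2.\tag{8}$$

The projection inequality for $t$ and the inequality $\langle Ay,u-y\rangle\le0$ give
$$\|t-u\|^2-\|x-u\|^2\le2\lambda\langle Ay,y-t\rangle-\|x-t\|^2=(1-\delta)I_1+\delta I_2,$$
where
$$I_1=2\lambda\langle Ay,x-t\rangle-\|x-t\|^2,\qquad I_2=2\lambda\langle Ay,p-t\rangle-\|x-t\|^2.$$
Let $B=\mu Ax+(1-\mu)Ay$. Then $\lambda\|B-Ay\|\le m\delta\|x-p\|$ and $\langle x-\lambda B-p,t-p\rangle\le0$. Hence
$$I_1\le\lambda^2\|Ay\|^2\le2\lambda^2\|B\|^2+2m^2\delta^2\|x-p\|^2,$$
$$I_2=-\|x-p\|^2-\|p-t\|^2+2\langle x-\lambda Ay-p,t-p\rangle\le-(1-m^2\delta^2)\|x-p\|^2.$$
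Since
$$\delta(1-m^2\delta^2)-2(1-\delta)m^2\delta^2=\delta\big(1-m^2\delta(2-\delta)\big)\ge\tfrac34(1-m),$$
we obtain
$$\|t-u\|^2\le\|x-u\|^2-\tfrac34(1-m)\|x-p\|^2+4b^2(1-\delta)\big[\mu^2\|Ax\|^2+(1-\mu)^2\|Ay\|^2\big].$$
Next, $\|p-u\|\le\|x-\lambda B-u\|$ and $\langle Ax,x-u\rangle\ge0$. By convexity,
$$\|y-u\|^2\le\|x-u\|^2+2b(1-\mu)\Delta\|Ay\|+b^2\mu\|Ax\|^2+b^2(1-\mu)\|Ay\|^2.$$
The last two inequalities, (1) and the convexity of $\|\cdot\|^2$ yield (8).

**Step 3.** *The iteration is well defined, and $s_n=\|x_{n+1}-x_n\|$ satisfies*
$$s_n^2\le\|x_{n+1}-x_1\|^2-\|x_n-x_1\|^2,\qquad\|x_n-q\|^2\le\|q-x_1\|^2-\|x_n-x_1\|^2.\tag{9}$$

If $v$ is the midpoint of two fixed points of $S$, then (1) and the parallelogram law give $S^nv\to v$, so $Sv=v$ by continuity. Together with Minty's lemma, this shows that $\Omega$ is closed and convex. Thus $q$ exists.

The sets $C_n,Q_n$ are closed and convex, and $\Omega\subset C_n$ by (8). Also $Q_1=C$ and $C_n\cap Q_n\subset Q_{n+1}$. By induction, $\Omega\subset C_n\cap Q_n$ for all $n$. The two inequalities in (9) express that $x_{n+1}$ and $q$ belong to $Q_n$.

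In particular, $\sum s_n^2<\infty$. By (7) and (1), all the sequences of points in (2) are bounded, and therefore $\tau_n=O(\eta_n)$.

**Step 4.** *Under (6), some weak cluster point of $\{x_n\}$ belongs to $\Omega$.*

By (6) and the summability of $s_n^2$, for each $M$ there are infinitely many $n$ with
$$\min\{h_n,h_{n+1}\}^2>M(\eta_n+\eta_{n+1}+s_n^2+s_{n+1}^2).$$
So there is an infinite set $\mathcal N$ such that $h_n>0$ and $\eta_n+s_n^2=o(h_n^2)$ along $\mathcal N'=\mathcal N\cup(\mathcal N+1)$. We may assume that $x_n\rightharpoonup\bar x$ along $\mathcal N$.

Since $x_{n+1}\in C_n$, along $\mathcal N'$ we have $\|z_n-x_n\|\le2s_n+\sqrt{\tau_n}=o(h_n)$. The last term of (8) has modulus $\frac34h_n\|x_n-p_n\|^2/\lambda_n^2$. Hence $\|x_n-p_n\|/\lambda_n\to0$ along $\mathcal N'$. In particular, $y_n-x_n$, $t_n-x_n$ and $B_n-Ap_n$ tend to zero along $\mathcal N'$. For $v\in C$ it follows that
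$$\langle Av,v-p_n\rangle\ge\langle B_n,v-p_n\rangle+o(1)\ge\lambda_n^{-1}\langle x_n-p_n,v-p_n\rangle+o(1)=o(1).$$
Thus $\bar x\in VI(C,A)$.

Along $\mathcal N'$ we also have
$$\beta_n\|S^nt_n-x_n\|\le\|z_n-x_n\|+O(\alpha_n)=o(\beta_n).$$
By (1), both $S^nx_n-x_n$ and $S^{n+1}x_n-x_n$ therefore tend to zero along $\mathcal N$. Uniform continuity gives $S^jx_n-x_n\to0$ along $\mathcal N$, first for $j=1$ and then for each fixed $j$.

Let $f(v)=\limsup_{n\in\mathcal N}\|x_n-v\|^2$, so that $f(v)=f(\bar x)+\|v-\bar x\|^2$. By (1), $f(S^j\bar x)\le(1+\gamma_j)f(\bar x)+c_j$. Hence $S^j\bar x\to\bar x$, and $S\bar x=\bar x$.

**Step 5.** *The three sequences converge to $q$.*

The sequence $\|x_n-x_1\|$ is nondecreasing, and its limit is at least $\|\bar x-x_1\|\ge\|q-x_1\|$. So $x_n\to q$ by (9). Then $y_n,t_n\to q$ by (7), and $z_n\to q$ by (1). $\square$

Conditions (3) imply $\liminf h_n>0$ and $\eta_n\to0$, hence (6). The proof is unaffected by an extra step with $n=0$, so it also gives [10, Theorem 1].

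## 3. Nonconvergence theorems

We call $\{\lambda_n\}$ *almost decreasing* if $\sup_{j\le n}\lambda_n/\lambda_j$ is bounded in $n$. Under (4), this covers every monotone sequence and every sequence bounded away from zero. The next theorem requires no regularity of the other parameters.

**Theorem 2.** *Assume (4), let $\{\lambda_n\}$ be almost decreasing, and suppose that (5) fails. Then there is an admissible problem, with $H$ separable, $A$ affine and $S$ nonexpansive, such that*
$$\operatorname{dist}(x_1,\Omega)\ge1\qquad\text{and}\qquad\|x_n-x_1\|\le\tfrac18\quad\text{for all }n.$$
*In particular, no weak cluster point of $\{x_n\}$ is a solution.*

*Proof.* An almost decreasing sequence falls under one of two cases.

- Case I: $\lambda_n\to0$. Put $\kappa_n=\lambda_n^2$ and $k'=\min\{k,1/b\}$.
- Case II: $\inf\lambda_n>0$. Put $\kappa_n=\lambda_n^2(1-m_n)$ and $k'=k$.

In this proof $h_n$ stands for $\beta_n\kappa_n$. In Case I this changes $h_n$, for large $n$, by a factor tending to $1$. So in both cases there is an $M>0$ such that
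$$D_n=\sqrt{(h_n^2-M\eta_n)_+}\quad\text{satisfies}\quad D^2:=\sum D_n^2<\infty.$$

The construction involves a large number $W$ and a small number $\varepsilon\in(0,1/8]$. The letter $K$ denotes constants that may depend on the parameters of the method, but not on $n$, $W$ or $\varepsilon$. We impose finitely many smallness conditions on $\varepsilon$, all independent of $n$.

**Step 1.** *The space, the set $C$ and the mapping $A$.*

Let $\mathcal G=\bigoplus_{l\in\mathbb Z}\mathcal G_l$, where $\mathcal G_l$ has orthonormal basis $\{f_{l,j}\}_{j\ge0}$. Let $U$ be the linear isometry with $Uf_{l,j}=f_{l,j+1}$. Regard $H_0=\mathbb R\times\mathbb C\times\mathcal G$ as a real Hilbert space, with points $(v,w,\xi)$. With $\bar\varepsilon=\sqrt{1-\varepsilon^2}$, put
$$e_0=(-\bar\varepsilon,-\varepsilon,0),\quad e_1=(\varepsilon,-\bar\varepsilon,0),\quad e_2=(0,-i,0),\quad x_1=-e_0/\varepsilon.$$
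The vectors $e_0,e_1,e_2$ are orthonormal. We use the coordinates
$$x=x_1+\rho e_0+\sigma e_1+\omega e_2+\xi,\qquad\text{so that}\qquad w=1-\varepsilon\rho-\bar\varepsilon\sigma-i\omega.$$
Lowering $\operatorname{Re}w$ by $\chi$, with $v$ fixed, raises $\rho$ by $\varepsilon\chi$ and raises $\sigma$ by $\bar\varepsilon\chi$.

Let $C=\{x\in H_0:\sigma\ge0,\ \omega\ge0\}$ in Case I, and $C=H_0$ in Case II. Let $H=H_0\oplus\mathbb Re_*$ with $\|e_*\|=1$, and define
$$A(v,w,\xi)=(0,ik'w,0)+We_*.$$
This mapping is monotone and $k$-Lipschitz, and $0\in VI(C,A)$. The term $We_*$ affects (2) only through $\tau_n$.

Put $\nu_n=k'\lambda_n$ and $N_n=1+\delta_n^2(1-\mu)^2\nu_n^2$. Solve the first two lines of (2) with $H_0$ in place of $C$. Then $p_n$ and $t_n$ are obtained from $x_n$ by multiplying $w$ by
$$1-\frac{\delta_n(1-\mu)\nu_n^2+i\nu_n}{N_n}\qquad\text{and}\qquad r_n=1-\frac{\delta_n\nu_n^2+i\nu_n\big(1-\delta_n^2\mu(1-\mu)\nu_n^2\big)}{N_n},\tag{10}$$
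respectively. A computation gives
$$1-|r_n|^2=\frac{\nu_n^2}{N_n}\big[\delta_n^2(1-\mu^2\nu_n^2)-(1-\delta_n)^2\big].\tag{11}$$

Write $X_n=x_n-x_1$ and $Z_n=z_n-x_n$. Whatever admissible $S$ we choose, $C_n\cap Q_n$ is a nonempty polyhedron in $H_0$. The multiplier rule gives $\theta_n,\theta_n'\ge0$ with
$$X_{n+1}=\theta_n'X_n+\theta_nZ_n+V_n,\qquad V_n\in\operatorname{span}\{e_1,e_2\},\quad\langle V_n,X_{n+1}\rangle=0.\tag{12}$$
Complementary slackness yields, for every real $T$,
$$T\rho_{n+1}-\|X_{n+1}\|^2=\theta_n'\big(T\rho_n-\|X_n\|^2\big)+\theta_n\Psi_n(T),\tag{13}$$
where
$$\Psi_n(T)=\langle Z_n,Te_0-X_n\rangle-\tfrac12\|Z_n\|^2+\tfrac12\tau_n.$$

**Step 2.** *The mapping $S$ in Case I.*

For $\psi\ge0$ and $l\in\mathbb Z$, put
$$R_l(\psi)=\tfrac12\min\{2^l,(2^{l+1}-\psi)_+\},\qquad g_l(\psi)=\operatorname{dist}\big(\varepsilon\psi,\ \mathbb R\setminus(2^{l-2},2^l)\big).$$
The function $R_l$ varies only on $[2^l,2^{l+1}]$, and at most two of the $g_l$ are nonzero at any point. As maps into $\ell^2(\mathbb Z)$, therefore, $(R_l)_l$ is $\frac12$-Lipschitz and $(g_l)_l$ is $2\varepsilon$-Lipschitz. Also,
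$$\tfrac14\varepsilon\psi\le\Big(\sum_lg_l(\psi)^2\Big)^{1/2}\le2\varepsilon\psi,\qquad g_l(\psi)\ne0\ \Longrightarrow\ 2^{l+1}<8\varepsilon\psi\ \Longrightarrow\ R_l(\psi)=0.\tag{14}$$

For $\xi=(\xi^l)_l\in\mathcal G$, let $\Pi^l(\psi,\xi)$ be the projection of $\xi^l$ onto the closed ball of radius $R_l(\psi)$ about $0$ in $\mathcal G_l$. Define
$$J(\psi,\xi)=\Pi(\psi,\xi)+\sum_lg_l(\psi)f_{l,0}.$$
For two arguments, with primes marking values at the second, we claim that
$$\|J^l-J'^l\|^2\le\|\xi^l-\xi'^l\|^2+\big(|R_l-R_l'|+|g_l-g_l'|\big)^2.\tag{15}$$
Suppose first that $g_l=g_l'=0$. For unit vectors $u,u'$ we have $\|au-a'u'\|^2=(a-a')^2+aa'\|u-u'\|^2$. The projections keep directions and do not increase norms. Their norms differ by at most the larger of $|\|\xi^l\|-\|\xi'^l\||$ and $|R_l-R_l'|$. This proves (15) in that case. If instead $g_l\ne0$, say, then $\Pi^l=0$ and $\|\Pi'^l\|\le R_l'=|R_l-R_l'|$, and (15) follows again.

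Summing (15) over $l$ and using $\frac12+2\varepsilon\le1$, we see that $J$ is nonexpansive on $[0,\infty)\times\mathcal G$. Hence
$$Sx=x_1+P_{[-1,1/\varepsilon]}(\rho)\,e_0+UJ(\sigma,\xi)$$
is a nonexpansive self-mapping of $C$. The range of $J$ lies in the $U$-invariant set $\{\xi:\|\xi^l\|\le2^{l-1}\text{ for all }l\}$, on which $J(0,\cdot)$ is the identity. Therefore
$$S^nx=x_1+P_{[-1,1/\varepsilon]}(\rho)\,e_0+U^nJ(\sigma,\xi)\qquad(n\ge1).\tag{16}$$

Since $U^n\to0$ weakly, $F(S)=\{x_1+\rho e_0:-1\le\rho\le1/\varepsilon\}$. At such a point $w\ge0$, $x+e_2\in C$ and $\langle Ax,e_2\rangle=-k'w$. Thus $\Omega=\{0\}$. In this case we put $d=1/4$.

**Step 3.** *The mapping $S$ in Case II.*

Let $\varphi(w)=|w|-\operatorname{Re}w$. Consider the number $r$ in (10) as a function of $(\nu,\delta)\in[k\inf\lambda_n,1/\mu]\times[3/4,1]$. If it is real, then $\delta^2\mu(1-\mu)\nu^2=1$ and $r=1-1/(\delta(1-\mu))<0$. So $\varphi(r)>0$ on this compact set. Consequently there are $\varphi_0>0$ and $d\in(0,1/4]$, independent of $\varepsilon$, such that $\varphi(r_nw)\ge\varphi_0$ for all $n$ whenever $|w-1|\le d$.

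We first define $S$ on two disjoint sets.

- On $\mathcal T=\{(v,w,\xi):\varphi(w)\ge\varphi_0\}$, write $(v,|w|,0)=x_1+\hat\rho e_0+\hat\sigma e_1$ and put $Sx=x_1+\hat\rho e_0+\varepsilon\hat\sigma f_{0,1}$.
- On $\mathcal L=\{x_1+\rho e_0+\xi:\|\xi\|^2\le\varphi_0(1-\varepsilon\rho)\}$, put $Sx=x_1+\rho e_0+U\xi$.

The mapping is nonexpansive on each set. If $x\in\mathcal T$ and $x'\in\mathcal L$, then $w'\ge0$ and $|w-w'|^2=(|w|-w')^2+2w'\varphi(w)$. Hence
$$\|x-x'\|^2\ge(\hat\rho-\rho')^2+\hat\sigma^2+2\|\xi'\|^2\ge\|Sx-Sx'\|^2.$$

By the Kirszbraun–Valentine theorem (see [4]), a nonexpansive mapping from a subset of a Hilbert space into that space extends nonexpansively to the whole space. Extend $S$ to $H_0$ in this way, and follow the extension by the projection onto the ball of radius $2/\varepsilon$ about $0$. We again call the result $S$. It fixes $0\in\mathcal L$, so $\Omega$ is nonempty and bounded.

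In both cases the problem is admissible and $\Omega\subset\{w=0\}$. Thus $\operatorname{dist}(x_1,\Omega)\ge1$.

**Step 4.** *Suppose that $\|X_j\|\le d$ for all $j\le n$, and put $E_n=\sigma_n^2+\omega_n^2+1-\delta_n$. Then*
$$S^nt_n=x_1+(\rho_n+\varepsilon\chi_n)e_0+\zeta_n+G_n$$
*for some $\chi_n\in\mathbb R$ and $\zeta_n,G_n\in\mathcal G$ with the following properties:*

(a) $K^{-1}\kappa_n-KE_n\le\chi_n\le K(\kappa_n+\sqrt{E_n})$;

(b) $\|\zeta_n\|\le\|\xi_n\|$, $G_n\perp\zeta_n$, *and* $\frac14\varepsilon|\psi_n|\le\|G_n\|\le2\varepsilon|\psi_n|$, *where* $\psi_n=\sigma_n+\bar\varepsilon\chi_n$;

(c) *if $E_n\le\kappa_n^2$, then $G_n\perp\xi_n$.*

Note that $|w_n-1|\le d\le1/4$ and $E_n\le1$.

In Case I we have $\nu_n\le1$, so both factors in (10) have the form $1-a-ia'$ with $a,a'\in[0,1]$. Multiplication by such a factor lowers $\operatorname{Re}w_n$ by $a\operatorname{Re}w_n+a'\omega_n\ge0$. It replaces $\omega_n$ by $(1-a)\omega_n+a'\operatorname{Re}w_n\ge0$. The resulting points therefore lie in $C$, and by uniqueness they are the actual $p_n$ and $t_n$.

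Let $\chi_n=\operatorname{Re}(w_n-r_nw_n)$. Then $K^{-1}\kappa_n\le\chi_n\le K\kappa_n+\omega_n$, which gives (a) and also $\psi_n\ge K^{-1}\kappa_n$. By (16) and (14), the representation and (b) hold with
$$\zeta_n=U^n\Pi(\psi_n,\xi_n),\qquad G_n=\sum_lg_l(\psi_n)f_{l,n}.$$

For (c), let $E_n\le\kappa_n^2$ and $g_l(\psi_n)\ne0$. Since $\{\lambda_n\}$ is almost decreasing, for small $\varepsilon$ and all $j\le n$ we have
$$2^{l+1}<8\varepsilon\psi_n\le K\varepsilon\kappa_j\le\psi_j.$$
So $R_l(\psi_j)=0$, and the $\mathcal G_l$-component of $S^jt_j$ is a multiple of $f_{l,j}$. By (12) and induction on $j$, we get $\xi_n^l\in\operatorname{span}\{f_{l,j}:j<n\}$. This proves (c).

In Case II we have $t_n\in\mathcal T$. Put
$$\chi_n=\operatorname{Re}w_n-|r_nw_n|=(1-|r_n|)|w_n|-\varphi(w_n).$$
Then (a) follows from (11), because $\mu\nu_n=m_n$ and $0\le\varphi(w_n)\le\omega_n^2$. For small $\varepsilon$, the point $x_1+(\rho_n+\varepsilon\chi_n)e_0+\varepsilon\psi_nf_{0,1}$ lies in $\mathcal L$ and has norm at most $2/\varepsilon$. It therefore equals $St_n$, and further applications of $S$ only shift its $\mathcal G$-component. Thus (b) holds with $\zeta_n=0$ and $G_n=\varepsilon\psi_nf_{0,n}$. By (12), $\xi_n\in\operatorname{span}\{f_{0,j}:j<n\}$, which gives (c).

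**Step 5.** *For large $W$ and small $\varepsilon$, under the hypothesis of Step 4 and for $0\le T-\rho_n\le1$,*
$$\Psi_n(T)\ge K^{-1}\varepsilon h_n(T-\rho_n)+\tfrac14\beta_nE_n+\tfrac12\eta_n-K\varepsilon^2h_n^2.\tag{17}$$

We drop the subscript $n$. Write $Z=\beta u+\alpha(y-x)$, where
$$u=S^nt-x=\varepsilon\chi e_0-\sigma e_1-\omega e_2+(\zeta+G-\xi).$$
Both $u$ and $y-x$ have norm at most $K$, so
$$\Psi(T)\ge\beta\Big[\langle u,Te_0-X\rangle-\tfrac\beta2\|u\|^2\Big]-K\alpha+\tfrac12\tau.$$
We have $\|Ax\|\ge W$ and $\Delta\ge\|x\|\ge1$. Hence we can fix $W$ so that
$$\tfrac12\tau-K\alpha\ge\tfrac12\beta(1-\delta)+\tfrac12\eta.$$

Split the bracket into orthogonal components. The $e_0$-component contributes $\varepsilon\chi(T-\rho)-\frac\beta2\varepsilon^2\chi^2$. The $e_1$- and $e_2$-components contribute at least $\frac12(\sigma^2+\omega^2)$. The $\mathcal G$-component contributes
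$$-\langle\zeta+G-\xi,\xi\rangle-\tfrac\beta2\|\zeta+G-\xi\|^2\ge\tfrac12\big(\|\xi\|^2-\|\zeta+G\|^2\big)\ge-\tfrac12\|G\|^2.$$
If $G\perp\xi$, we may separate $G$ before replacing $\beta$ by $1$. The bound then improves to $-\frac\beta2\|G\|^2$.

By (a) and (b), $\varepsilon^2\chi^2+\|G\|^2\le K\varepsilon^2(\kappa^2+E)$. By (c), either the improved bound holds or $\kappa^2<E$. In both situations the bracket is at least
$$\varepsilon(K^{-1}\kappa-KE)(T-\rho)+\tfrac12(\sigma^2+\omega^2)-K\varepsilon^2(\beta\kappa^2+E).$$
For small $\varepsilon$ this gives (17).

**Step 6.** *There are numbers $d/4=T_1\le T_2\le\dots\le d/2$ such that*
$$\|X_n\|^2\le T_n\rho_n\qquad\text{for all }n.\tag{18}$$

Geometrically, (18) says that $Q_n$ contains the nearby point $x_1+T_ne_0$. It implies $0\le\rho_n\le\|X_n\|\le T_n\le1/8$, so this step will finish the proof.

We construct the $T_n$ inductively, with increments
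$$0\le T_{j+1}-T_j\le64K_0\varepsilon D_js_j/d,\tag{19}$$
where $K_0$ is the constant in (20) below. Since $X_1=0$, (18) holds for $n=1$. Suppose that $T_1,\dots,T_n$ have been constructed. Then Steps 4 and 5 apply with $T=T_n$. If $\Psi_n(T_n)\ge0$, then (13) allows us to take $T_{n+1}=T_n$.

Suppose that $\Psi_n(T_n)<0$. Then $h_n>0$. For small $\varepsilon$, (17) gives
$$T_n-\rho_n\le K\varepsilon,\qquad E_n\le K\varepsilon^2\kappa_n^2,\qquad-\Psi_n(T_n)\le K\varepsilon^2(h_n^2-M\eta_n)\le K\varepsilon^2h_nD_n.$$
By the second inequality and (a)–(c), we have $G_n\perp\xi_n$ and $\|G_n\|\ge K^{-1}\varepsilon\kappa_n$. The vector $G_n$ is then orthogonal to $X_n$, $V_n$, $\zeta_n$ and $y_n-x_n$. Taking its inner product with (12), we find
$$\theta_n\beta_n\|G_n\|^2=\langle X_{n+1}-X_n,G_n\rangle\le s_n\|G_n\|.$$
Thus $\theta_n\varepsilon h_n\le Ks_n$. Substituting in (13), we obtain
$$\|X_{n+1}\|^2\le T_n\rho_{n+1}+K_0\varepsilon D_ns_n,\tag{20}$$
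with $K_0$ independent of $n$ and $\varepsilon$.

Assume that $K_0\varepsilon D\le d/256$. Since $s_n\le\|X_{n+1}\|$ by (9), inequality (20) gives $\|X_{n+1}\|\le T_n+K_0\varepsilon D\le d$. On the other hand, for small $\varepsilon$,
$$\|X_{n+1}\|\ge\|X_n\|\ge\rho_n\ge T_n-K\varepsilon\ge d/8.$$
So (20) also gives $T_n\rho_{n+1}\ge d^2/128$, whence $\rho_{n+1}\ge d/64$. Consequently (18) holds at $n+1$ with
$$T_{n+1}=T_n+64K_0\varepsilon D_ns_n/d.$$
Finally, $\sum_{j\le n}s_j^2\le\|X_{n+1}\|^2\le d^2$ by (9). From (19) and the Cauchy–Schwarz inequality,
$$T_{n+1}\le d/4+64K_0\varepsilon D\le d/2.$$
This completes the induction. $\square$

Theorem 2 uses an infinite-dimensional space and a nonlinear $S$. For the unrelaxed method with slowly decreasing steps, neither is needed.

**Theorem 3.** *Assume (4), with $\alpha_n=\gamma_n=c_n=0$ and $\beta_n=\delta_n=1$. Suppose that $0.99\lambda_n\le\lambda_{n+1}\le\lambda_n$ for all $n$ and that $\sum\lambda_n^4<\infty$. Then there is an admissible problem with $H=C=\mathbb R^3$ and linear $A$ and $S$ for which $\inf_n\operatorname{dist}(x_n,\Omega)>0$.*

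*Proof.* Let $H=C=\mathbb R\times\mathbb C$, with $e_0,e_1,e_2,x_1$ and the notation of Step 1 above. Put $A(v,w)=(0,ik'w)$, and define $S$ linearly by
$$Se_0=e_0,\qquad Se_1=-e_1,\qquad Se_2=0.$$
Then $\Omega=\{0\}$ and $\tau_n=0$. Let $a_n=\nu_n^2/N_n$, and fix $k'\in(0,k]$ so that $a_1\le10^{-3}$. We have $0.98a_n\le a_{n+1}\le a_n$ and $\sum a_n^2<\infty$. We take $\varepsilon$ small. Implied constants do not depend on $n$ or $\varepsilon$.

The iterates stay in the plane $\omega=0$. In the coordinates $(\rho,\sigma)$, with $\chi_n=a_nw_n$,
$$Z_n=(\varepsilon\chi_n,\ \bar\varepsilon\chi_n)\quad(n\text{ even}),\qquad Z_n=(\varepsilon\chi_n,\ -2\sigma_n-\bar\varepsilon\chi_n)\quad(n\text{ odd}).$$
Thus $X_2=Z_1/2$, $\chi_1=a_1$ and $0.98a_1\le\chi_2\le1.001a_1$. The sets $Q_2$ and $C_2$ are given by
$$\varepsilon\rho-\bar\varepsilon\sigma\ge\chi_1/2,\qquad\varepsilon\rho+\bar\varepsilon\sigma\ge(\chi_2-\chi_1)/2+\varepsilon^2\chi_1.$$
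Each is at distance $O(1)$ from $x_1$, whereas $\rho\ge\chi_2/(4\varepsilon)$ on their intersection. So both constraints are active at $x_3$. Solving the two equations gives
$$a_1/5\le\varepsilon\|X_3\|\le a_1/3,\qquad|\sigma_3|\le0.3a_3.$$

We prove by induction that, for $n\ge3$,
$$\|X_n\|^2\le\|X_3\|^2+\sum_{j<n}a_j^2,\qquad|\sigma_n|\le a_n,\qquad|\sigma_n|\le0.3a_n\ \text{ if }n\text{ is odd}.\tag{21}$$
Assume (21) up to $n$. Then $a_1/5\le\varepsilon\|X_n\|\le a_1$, and so $|w_n-1|\le2a_1$. The second coordinate of $Z_n$ has modulus between $0.3a_n$ and $1.7a_n$. Hence $Z_n$ makes an angle $O(\varepsilon)$ with the $\sigma$-axis, and $X_n$ makes an angle $O(\varepsilon)$ with the $\rho$-axis.

It follows that $\operatorname{dist}(x_1,C_n)=O(1)<\|X_n\|$, so the constraint $Q_n$ is active at $x_{n+1}$. The constraint $C_n$ is active as well, since $P_{Q_n}x_1=x_n\notin C_n$. Therefore
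$$\langle x_{n+1}-x_n,X_n\rangle=0,\qquad\langle x_{n+1}-x_n,Z_n\rangle=\tfrac12\|Z_n\|^2,$$
which gives $x_{n+1}-x_n=Z_n/2+O(\varepsilon a_n)$.

In particular, $\|X_{n+1}\|^2\le\|X_n\|^2+a_n^2$. For odd $n$ we get $2\sigma_{n+1}=-\chi_n+O(\varepsilon a_n)$. For even $n$, using the preceding step, we get $2\sigma_{n+1}=\chi_n-\chi_{n-1}+O(\varepsilon a_n)$. Since $|\chi_j/a_j-1|\le0.002$ for $3\le j\le n$, in either case (21) holds at $n+1$.

Thus $w_n\ge1-2a_1$ for all $n$, while $\Omega=\{0\}$. $\square$

Combining Theorems 1 and 2 gives the exact condition.

**Corollary 4.** *Assume (4). Suppose that $\{\lambda_n\}$ is almost decreasing and that $\{h_n^2\}$ and $\{\eta_n\}$ have bounded variation. These hypotheses hold, in particular, when each of $\{\lambda_n\}$, $\{\alpha_n\}$, $\{\beta_n\}$, $\{\delta_n\}$, $\{\gamma_n\}$, $\{c_n\}$ is monotone. Then the following are equivalent:*

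(i) *condition (5) holds;*

(ii) *for every admissible problem, $\{x_n\}$, $\{y_n\}$ and $\{z_n\}$ converge strongly to $P_\Omega x_1$;*

(iii) *for every admissible problem with $A$ affine and $S$ nonexpansive, $\{x_n\}$ has a weak cluster point in $\Omega$.*

*Proof.* The $n$th term of (6) is at least
$$(h_n^2-2M\eta_n)_+-|h_{n+1}^2-h_n^2|-M|\eta_{n+1}-\eta_n|.$$
So (i) implies (6), and hence (ii) by Theorem 1. Clearly (ii) implies (iii), and (iii) implies (i) by Theorem 2. For the assertion about monotone sequences, note that sums and products of bounded monotone sequences have bounded variation. $\square$

Some regularity is needed for (i) to imply (ii). Take $C=\mathbb R$, $A=0$, $S=-I$, a constant step below $1/(k\mu)$ and $\eta_n=0$. Let $\beta_n$ be $1$ for even $n$ and $0$ for odd $n$. Then (5) holds, but $x_n=x_1$ for all $n$. We do not know whether Theorem 2 holds for steps that are not almost decreasing.

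Corollary 4 gives the following thresholds directly.

**Corollary 5.** *Assume (4), with $\alpha_n=\gamma_n=0$ and $\delta_n=1$. Say that the method succeeds if assertion (ii) of Corollary 4 holds.*

(a) *Let $b<1/(k\mu)$, $\lambda_n=bn^{-p}$, $\beta_n=n^{-r}$ and $c_n=0$, where $p,r\ge0$. The method succeeds if and only if $4p+2r\le1$.*

(b) *With the same $\lambda_n$ and $\beta_n$, let $c_n=n^{-s}$, where $s>0$. The method succeeds if and only if $4p+2r\le1$ and $s>4p+r$.*

(c) *Let $b=1/(k\mu)$, $\beta_n=1$ and $c_n=0$, and let $\{\lambda_n\}$ be nondecreasing. The method succeeds if and only if $\sum(1-k\mu\lambda_n)^2=\infty$.*

In particular, by Theorem 1 and Corollary 5(c), the constant $3/8$ in (3) can be replaced by $1$, and by nothing larger.
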